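\documentclass[letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Pb}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Fairness Reversal by Averaging: A Short Proof for Group-Fair Thresholds with Strategic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Classifiers that decide who receives a loan, a place at a school, or public assistance are often trained to treat demographic groups alike. When applicants can misreport their features, such a classifier may end up less fair than the accuracy-maximizing classifier it replaced. For threshold classifiers, Estornell, Das, Liu, and Vorobeychik showed that under single crossing conditions this \emph{fairness reversal} occurs for some range of manipulation budgets exactly when the fair classifier is the more selective of the two. We give a short, self-contained proof of their theorem in which each direction rests on one displayed formula. Selectivity is sufficient because the excess unfairness of the fair classifier, averaged over the distance that agents can move, equals the area under the unfairness curve between the two thresholds. It is necessary because any other reversal would force a dip in that curve. The proof has no case analysis and needs no assumption on the shape of the error curve.
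\end{abstract}

\section{Introduction}

Institutions that automate decisions about people are commonly asked to keep some statistic, such as the positive rate or the false positive rate, nearly equal across groups. A \emph{group-fair} classifier gives up some accuracy to meet this request on its training distribution. Once it is deployed, however, applicants who narrowly miss acceptance have a reason to overstate their features, and the distribution changes. Does the fair classifier remain fairer than a conventional one?

\citet{Estornell21} answer this question for classifiers that threshold a single feature. Their main theorem (Theorem~1 of their paper) compares the most accurate threshold $\theta_C$ with the optimal fair threshold $\theta_F$. It assumes that label and group membership each satisfy a single crossing condition, and that larger manipulations cost more. It concludes that some range of budgets makes the fair classifier the less fair of the two if and only if $\theta_C<\theta_F$. Their proof locates the most unfair threshold $\theta_U$ and examines six orderings of $\theta_C$, $\theta_F$, and $\theta_U$. Two orderings are ruled out, and in the others the classifiers are followed as the budget grows. We show that none of this bookkeeping is needed.

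\smallskip
\noindent{\bf Summary of results: }
We prove the theorem for all three of its fairness metrics, with a strict reversal on a budget interval of positive length (Theorem~\ref{thm:main}). The single crossing condition on labels is never used, and the condition on groups is used only for necessity. The cost need not be continuous, and the proof gives the exact average size of the effect. We then show that the theorem also holds when the cost depends on an agent's position as well as on the distance moved (Theorem~\ref{thm:general}). The original argument relies on three conventions that its theorem statement does not repeat. We state them explicitly, and show in the supplement that the theorem fails if any one is simply dropped.

\smallskip
\noindent{\bf Selectivity and area: }
Let $U(\theta)$ be the unfairness of threshold $\theta$ on truthful data. If agents can move a distance $r$, that threshold has unfairness $U(\theta-r)$. As $r$ grows, each classifier therefore passes once through every threshold below its own. The more selective classifier passes through all the thresholds that the other does, and also through those between the two. It is thus less fair on average over $r$, and hence less fair for some $r$. Conversely, suppose the lower threshold is strictly fairer before manipulation and strictly less fair afterwards. Then $U$ dips below both of its end values on the interval spanned by the four thresholds involved, which single crossing forbids.

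\section{Related Work}

The result lies between two lines of research, group-fair classification and strategic classification. The first designs classifiers that approximately equalize a chosen statistic across groups, taking the features as given \citep{HardtPrice16,Agarwal18,Kearns18}. The second lets agents alter their features at a cost \citep{Hardt16}, and includes studies of how unevenly that cost falls on different groups \citep{Hu19,Milli19,Keswani22}. The observation that manipulation amounts to lowering a threshold is standard there.

Fairness reversal, the model, and the theorem are due to \citet{Estornell21}. Our two lemmas are forms of their Lemmas 2--4, which we prove in full. The phenomenon has since motivated mechanisms that disclose fairness constraints only in part \citep{Lv26}. As we recall it, the later conference version \citep{Estornell23} already obtains sufficiency without unimodality, by following the two classifiers under a continuous cost up to the budget at which the baseline becomes perfectly fair. We have not checked this recollection against the text, and we do not claim that strengthening as new.

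The closest precedent for our averaging step is Theorem~4.1 of \citet{Milli19}. They study the difference between two groups in the expected cost of gaining acceptance. For linear costs, their proof expresses it as the area under the true positive rate gap up to the threshold, and concludes that it grows with the threshold. We read the same area as an average of post-manipulation unfairness. To our knowledge, its use to prove fairness reversal is new, as is the four-point argument for the converse.

\section{Preliminaries}\label{sec:prelim}

An agent has a feature $x\in[0,1]$, a group $g\in\{0,1\}$, and a label $y\in\{0,1\}$. These are drawn from a joint distribution under which $x$ has a density. The classifier with threshold $\theta$ accepts an agent whose reported feature is at least $\theta$.

We treat positive rate (PR), true positive rate (TPR), and false positive rate (FPR) together. Let $E$ be the sure event for PR, the event $\{y=1\}$ for TPR, and the event $\{y=0\}$ for FPR. Both groups are assumed to meet $E$ with positive probability, so that their rates are defined. The \emph{unfairness} of a threshold $\theta\in\mathbb{R}$ is
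\[
U(\theta)=|\Delta(\theta)|,\qquad
\Delta(\theta)=\Pb(x\ge\theta\mid g=1,E)-\Pb(x\ge\theta\mid g=0,E).
\]
Since $x$ has a density on $[0,1]$, the function $U$ is continuous and vanishes outside $(0,1)$.

Let $A(\theta)$ denote accuracy on truthful data. The conventional threshold $\theta_C\in[0,1]$ maximizes $A$. The $\alpha$-fair threshold $\theta_F\in[0,1]$ maximizes $J=(1-\alpha)A-\alpha U$, where $\alpha\in[0,1]$. The proof of \citet{Estornell21} takes the fair classifier to be strictly fairer on truthful data. We do the same, but also allow the two classifiers to coincide:
\begin{equation}\label{eq:fairer}
\theta_F\ne\theta_C\quad\Longrightarrow\quad U(\theta_F)<U(\theta_C).
\end{equation}
This convention only excludes ties. Indeed,
\[
\alpha\big(U(\theta_C)-U(\theta_F)\big)=\big(J(\theta_F)-J(\theta_C)\big)+(1-\alpha)\big(A(\theta_C)-A(\theta_F)\big),
\]
and both terms on the right are nonnegative. So \eqref{eq:fairer} is automatic if the fair optimum is unique, or if the most accurate threshold is unique and $\alpha<1$. We use nothing else about how the thresholds were chosen.

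Reporting $x'$ in place of $x$ costs $c(x,x')=\varphi(|x'-x|)$, where $\varphi:[0,1]\to[0,\infty)$. The cost is \emph{monotone} if $\varphi$ is strictly increasing, and \emph{weakly monotone} if $\varphi$ is nondecreasing. Given a budget $B\ge0$, an agent may report truthfully or make any report of cost at most $B$, and it obtains acceptance whenever it can. Its group and label do not change. The budget produces a \emph{fairness reversal} if $\theta_F$ has strictly greater unfairness than $\theta_C$ when agents respond to each in this way.

\section{Classifiers on a Single Variable}

We first record the shape of $U$ and the effect of manipulation, and then compare the two classifiers.

\subsection{Preparations}

\begin{definition}
\textbf{(Single Crossing):} A function $q$ on $[0,1]$ has a single crossing with a constant $p$ if, for some $z\in[0,1]$, we have $q\le p$ on one side of $z$ and $q\ge p$ on the other.
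\end{definition}

From now on, $q(x)=\Pb(g=1\mid x,E)$ and $p=\Pb(g=1\mid E)$. For PR we have $q(x)=\Pb(g=1\mid x)$. The same holds for TPR and FPR when $g$ and $y$ are conditionally independent given $x$, which \citet{Estornell21} assume for these metrics through their Lemma~3. Their hypothesis on groups therefore says that $q$ has a single crossing with $p$.

\begin{lemma}\label{lem:nodip}
If $q$ has a single crossing with $p$, then $U(t)\ge\min\{U(a),U(b)\}$ whenever $a\le t\le b$.
\end{lemma}

\begin{proof}
Let $h$ be the density of $x$ given $E$. By Bayes' rule, conditioning further on $g=1$ or $g=0$ gives the densities $qh/p$ and $(1-q)h/(1-p)$. Hence
\begin{equation}\label{eq:bayes}
\Delta(\theta)=\int_\theta^1\frac{q(x)-p}{p(1-p)}\,h(x)\,dx\qquad(0\le\theta\le1).
\end{equation}
After swapping the names of the groups if necessary, the integrand is nonpositive before $z$ and nonnegative after it. So $\Delta$ is nondecreasing up to $z$ and nonincreasing afterwards. It vanishes outside $(0,1)$, so it is nonnegative and equals $U$. The inequality follows.
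\end{proof}

\begin{definition}
\textbf{(Reach):} The reach of a budget $B$ is
\[
r(B)=\sup\big(\{0\}\cup\{d\in[0,1]:\varphi(d)\le B\}\big).
\]
\end{definition}

Reach is nondecreasing in $B$. For a monotone cost, $r(\varphi(d))=d$ for all $d\in[0,1]$.

\begin{lemma}\label{lem:shift}
Under a weakly monotone cost and a budget of reach $r$, a threshold $\theta\in[0,1]$ has unfairness $U(\theta-r)$.
\end{lemma}

\begin{proof}
An agent with $x<\theta$ is accepted exactly when $\varphi(\theta-x)\le B$. So all agents with $x>\theta-r$ are accepted and all agents with $x<\theta-r$ are rejected. The remaining point has probability zero.
\end{proof}

\subsection{Fair vs.\ baseline thresholds under manipulation}

\begin{theorem}\label{thm:main}
Let fairness be measured by PR, TPR, or FPR, let $q$ have a single crossing with $p$, and let the cost be monotone. Let $\theta_C$ and $\theta_F$ be the thresholds of Section~\ref{sec:prelim}, or any two thresholds in $[0,1]$ satisfying \eqref{eq:fairer}. Then there are $B_1<B_2$ such that every budget in $[B_1,B_2]$ produces a fairness reversal if and only if $\theta_C<\theta_F$.

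Moreover, if $\theta_F\le\theta_C$, then no budget produces a reversal, even when the cost is only weakly monotone.
\end{theorem}

\begin{proof}
Suppose $\theta_C<\theta_F$. Since $U$ vanishes on the negative axis, $\int_0^1U(\theta-r)\,dr=\int_0^\theta U(t)\,dt$ for every $\theta\in[0,1]$. Therefore
\begin{equation}\label{eq:area}
\int_0^1\big(U(\theta_F-r)-U(\theta_C-r)\big)\,dr=\int_{\theta_C}^{\theta_F}U(t)\,dt>0,
\end{equation}
because $U$ is continuous and nonnegative, and $U(\theta_C)>0$ by \eqref{eq:fairer}. The integrand on the left is continuous, so it is positive on some $[r_1,r_2]\subseteq[0,1]$ with $r_1<r_2$. Every budget between $B_1=\varphi(r_1)$ and $B_2=\varphi(r_2)$ has its reach in this interval, and so produces a reversal by Lemma~\ref{lem:shift}.

Conversely, suppose a budget of reach $r$ produces a reversal, so that $U(\theta_C-r)<U(\theta_F-r)$. The thresholds then differ, so $U(\theta_F)<U(\theta_C)$ by \eqref{eq:fairer}. Together these give
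\begin{equation}\label{eq:four}
\min\{U(\theta_C-r),\,U(\theta_F)\}<\min\{U(\theta_F-r),\,U(\theta_C)\}.
\end{equation}
If $\theta_F\le\theta_C$, both points on the left lie in $[\theta_F-r,\,\theta_C]$, contradicting Lemma~\ref{lem:nodip}. Hence $\theta_C<\theta_F$.
\end{proof}

Identity \eqref{eq:area} does not use single crossing. It also bounds the size of the reversal: at some budget, the unfairness of $\theta_F$ exceeds that of $\theta_C$ by at least $\int_{\theta_C}^{\theta_F}U$. Since the reversals are strict, they never occur at the degenerate budgets, set aside by \citet{Estornell21}, at which both classifiers accept everyone.

The sufficiency argument of \citet{Estornell21} ends with a weak inequality for all large budgets. That conclusion holds for every weakly monotone cost. If $\theta_C<\theta_F$ and $r\ge\theta_F-z$, both shifted thresholds lie where $U$ is nondecreasing, so $U(\theta_C-r)\le U(\theta_F-r)$. A strict reversal requires the cost to realize a suitable reach, as they also presume when choosing a budget that moves $\theta_F$ exactly to $\theta_U$. This is why we read ``monotone'' strictly in that direction (see Example~\ref{ex:flat}).

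\section{Position-Dependent Costs}

The proof of the theorem is now complete. Monotonicity in $|x'-x|$ can also be read more loosely, so that equally long moves may have different costs in different parts of $[0,1]$. The theorem holds under this reading too, again with no continuity assumption.

\begin{definition}
\textbf{(Interval Monotone):} A cost $c:[0,1]^2\to[0,\infty)$ is interval monotone if $c(x,x')<c(u,u')$ whenever $x<x'$ and $[x,x']\subsetneq[u,u']$. It is weakly interval monotone if this holds with $c(x,x')\le c(u,u')$.
\end{definition}

This class contains the outcome monotonic costs of \citet{Milli19} whenever $\Pb(y=1\mid x)$ is strictly increasing.

\begin{theorem}\label{thm:general}
Theorem~\ref{thm:main} holds with ``interval monotone'' in place of ``monotone''.
\end{theorem}

\begin{proof}
An agent with $x<\theta$ is accepted exactly when $c(x,\theta)\le B$. The accepted agents therefore form an interval ending at $1$, with left endpoint
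\[
t_\theta(B)=\inf\big(\{\theta\}\cup\{x\in[0,\theta):c(x,\theta)\le B\}\big)\le\theta,
\]
and the unfairness is $U(t_\theta(B))$. Raising $\theta$ can only shrink the accepted set, so $t_\theta(B)$ is nondecreasing in $\theta$. Write $t_C$ and $t_F$ for its values at $\theta_C$ and $\theta_F$. If $\theta_F\le\theta_C$, then $t_C$ and $\theta_F$ lie in $[t_F,\theta_C]$. The argument at \eqref{eq:four}, with $t_C,t_F$ in place of $\theta_C-r,\theta_F-r$, then rules out a reversal. So far weak interval monotonicity suffices.

Now let $c$ be interval monotone and $\theta_C<\theta_F$, so that $U(\theta_C)>0$. For each $v\in(0,U(\theta_C))$, let $x_v\in(0,\theta_C)$ be the first point at which $U$ reaches $v$. There are uncountably many such points, while the monotone function $c(\cdot,\theta_C)$ has only countably many discontinuities in $(0,\theta_C)$. Choose $v$ so that it is continuous at $x_v$, and set $B=c(x_v,\theta_F)>c(x_v,\theta_C)$. Then $t_C<x_v=t_F$, and hence $U(t_C)<v=U(t_F)$.

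This reversal persists for nearby budgets because $t_\theta$ is continuous in $B$. Indeed, $t_\theta$ is a nonincreasing function into $[0,\theta]$, and it has no jumps since $t_\theta(c(x,\theta))=x$ for every $x\in[0,\theta)$.
\end{proof}

\appendix
\section*{Supplement}

\subsection*{Why the conventions are needed}

The following examples play no part in the proofs. Each drops one convention of the original argument and contradicts the resulting statement. In all three, $x$ is uniform on $[0,1]$ and $\Pb(y=1\mid x)$ has a single crossing with $\Pb(y=1)=\frac12$.

\begin{example}[Flat costs]\label{ex:flat}
Use PR with $\alpha=\frac15$. Let $\Pb(y=1\mid x)=x$, and let $g=1$ exactly when $x\ge\frac14$. Then
\[
A(\theta)=\tfrac12+\theta(1-\theta),\qquad U(\theta)=\min\{4\theta,\tfrac43(1-\theta)\}\qquad(0\le\theta\le1).
\]
The function $\frac54J-\frac12$ equals $-\theta^2$ on $[0,\frac14]$ and $(1-\theta)(\theta-\frac13)$ on $[\frac14,1]$. So $\theta_C=\frac12<\frac23=\theta_F$. If every misreport costs $1$, the cost is weakly monotone and the reach is either $0$ or $1$. At reach $0$ the fair classifier is strictly fairer, and at reach $1$ both classifiers accept everyone. No budget produces a reversal.
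\end{example}

\begin{example}[Ties]
Use PR with $\varphi(d)=d$, and let $y$ be a fair coin independent of $(x,g)$. Let $\Pb(g=1\mid x)$ equal $0$ on $[0,\frac14)$, $1$ on $[\frac14,\frac12)$, and $\frac12$ on $[\frac12,1]$. This has a single crossing with $p=\frac12$. Accuracy is constant and $U$ vanishes on $[\frac12,1]$, so $\theta_C=\frac34$ and $\theta_F=\frac12$ are optimal but violate \eqref{eq:fairer}. Since $U(\frac14)=\frac12>0=U(\frac12)$, all budgets near $\frac14$ produce a reversal, although $\theta_F<\theta_C$.
\end{example}

\begin{example}[Conditional dependence]
Use TPR with $\alpha=\frac12$ and $\varphi(d)=d$, and let $\Pb(y=1\mid x)=x$. Let $V\ge0$ consist of two symmetric tents with slopes $\pm0.4$, on $[0.1,0.2]$ and $[0.4,0.8]$, and let $V=0$ elsewhere. For almost every $x$, set
\[
\Pb(g=1\mid x,y=1)=\frac12-\frac{V'(x)}{8x},\qquad
\Pb(g=1\mid x,y=0)=\frac12+\frac{V'(x)}{8(1-x)}.
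\]
These values lie in $[0,1]$, and $\Pb(g=1\mid x)=\frac12=\Pb(g=1\mid y=1)$. So $\Pb(g=1\mid x)$ has a single crossing with $p$, although $q$ does not. Formula \eqref{eq:bayes}, with $h(x)=2x$, gives $U=V$.

As in Example~\ref{ex:flat}, $\theta_C=0.5$. The fair threshold maximizes $\theta(1-\theta)-V(\theta)$. This function equals $0.24$ at $0.4$, strictly decreases on $[0.4,0.6]$, and is below $0.24$ elsewhere. Hence $\theta_F=0.4$, and \eqref{eq:fairer} holds. Since $V(0.15)>0=V(0.25)$, all budgets near $0.25$ produce a reversal, although $\theta_F<\theta_C$. Without conditional independence, single crossing of $\Pb(g=1\mid x)$ therefore cannot replace single crossing of $q$.
\end{example}

\end{document}
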